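# The Cost of an Almost Perfect Matching: Tight Bounds for the Assignment Problem with Extra Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Frieze and Kaplan showed how to round a fractional perfect bipartite matching to an almost perfect matching that approximately obeys $K$ extra linear constraints. We determine, up to absolute constant factors, how far this can be improved in two settings.

First consider packing constraints with coefficients in $[0,1]$ and right-hand side $b$. We may lose a fraction $\delta\le 1/24$ of the matching and exceed each constraint by a factor $1+\epsilon$, where $\epsilon\ge\delta$. The threshold for $b$ is of order

$$\frac{\ln K}{\epsilon\,\ln\bigl(1+\delta\epsilon\ln(2+\epsilon)\bigr)}.$$

Below it, we construct fractional solutions that cannot be rounded. For every fixed $\delta$ and $\epsilon$, the task is also NP-hard there, even if an exact integral solution exists. Above it, a new randomized rounding procedure succeeds.

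Next consider polynomially many (at least $n^3$) constraints on $K_{n,n}$, with coefficients in $[-1,1]$. Randomized rounding to a perfect matching is possible with additive error $O(n^{2/3}\log^{1/3}n)$. Improving this by more than a constant factor is NP-hard, again even if an exact solution exists.

## 1 Introduction

Let $G$ be a simple bipartite graph with $n$ vertices on each side and edge set $E$. A *fractional matching* is a vector $x\ge0$ with

$$\sum_{e\ni v}x_e\le 1\qquad\text{for every vertex } v. \tag{1}$$

It is *perfect* if equality holds throughout. We identify a matching with its incidence vector and write $wx$ for a dot product.

The *Assignment Problem with Extra Constraints* (APEC) asks for a perfect matching that satisfies $K\ge2$ given linear inequalities. We call such a matching an *exact solution*. A fractional perfect matching that satisfies them is a *fractional solution*.

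Arora, Frieze and Kaplan [AFK02] round any fractional solution to a matching with $n-o(n)$ edges. For $K=\mathrm{poly}(n)$ and coefficients bounded by 1, each constraint is preserved up to a factor $1\pm o(1)$ and an additive term. That term is polylogarithmic for nonnegative coefficients and $\tilde O(\sqrt n)$ in general. They note that the errors can be traded against each other, but do not work out the tradeoff. We ask for the best tradeoff between lost edges and violated constraints that any method can achieve.

There is a natural guess. Independent rounding [RT87] exceeds a mean $\mu$ by a factor $1+\epsilon$ with probability $\exp(-\Omega(\mu\epsilon\ln(1+\epsilon)))$. If only $\delta n$ edges may be lost, alternating paths of length about $1/\delta$ have to be rounded as units. One therefore expects the exponent to shrink by a factor $\delta$, and the known upper bounds have this form.

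We show that the guess is right for small $\epsilon$ and wrong for large $\epsilon$. The optimal exponent is of order $\mu I(\delta,\epsilon)$, where

$$I(\delta,\epsilon)=\epsilon\,\ln\bigl(1+\delta\epsilon\ln(2+\epsilon)\bigr). \tag{2}$$

The reason is that a large violation must use edges with small $x_e$, and paths through such edges are cheap to cut. As $\epsilon$ grows, the worst examples change from disjoint cycles to parallel paths, then to sparse layered networks of logarithmic depth, and finally to complete bipartite graphs.

### 1.1 Related Work

Chekuri, Vondrák and Zenklusen [CVZ11] sharpened [AFK02]. Their random matching has marginals $(1-\delta)x$ and upper tail exponent $\Omega(\mu\delta\min\{\epsilon,\epsilon^2\})$. Bansal [Ban19] obtained comparable concentration from a general method, sub-isotropic rounding. He remarks that it has a Bennett-type variant, which corresponds to the exponent $\mu\delta\epsilon\ln(1+\epsilon)$.

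These are the best bounds we know of. Our exponent exceeds even the last one by a factor of order $\epsilon$ when $1\le\epsilon\le 1/(\delta\ln(1/\delta))$. On the other hand, [CVZ11] also controls lower tails and the loss on each edge, and covers general graphs and matroid intersection. Our procedure does not.

Other guarantees are available when there are few constraints [GRSZ14], or when their supports are disjoint [BKV26].

**Previous work on lower bounds.** Long alternating cycles are the familiar obstacle in all of this work. Layered networks were used by Goel, Kapralov and Khanna [GKK09], and by Glebov, Luria and Simkin [GLS18], to show that edge sampling can destroy all perfect matchings. Kasperski and Zieliński [KZ18] proved an $\Omega(\sqrt n)$ integrality gap for min-max shortest paths. Our examples build on these ideas, but they must withstand the loss of $\delta n$ edges while using as few constraints as possible.

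Section 3 uses the long code [BGS98] with the usual list decoding of Label Cover. See [San21] for the hardness of related multidimensional packing problems. Section 5 follows Charikar, Newman and Nikolov [CNN11], who obtained hardness of discrepancy by taking signed sums of the equations of a gap instance.

### 1.2 Packing Constraints

A *packing instance of width $b$* has constraints

$$a_kx\le b,\qquad a_k\in[0,1]^E,\qquad k\in[K].$$

Larger right-hand sides can be scaled down to $b$. A *$(\delta,\epsilon)$-solution* is a matching $M$ with at least $(1-\delta)n$ edges such that $a_kM\le(1+\epsilon)b$ for all $k$. Put

$$b^*=\frac{\ln K}{I(\delta,\epsilon+\delta)}.$$

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.1** *Let $0<\delta\le1/24$ and $\epsilon\ge0$. There are packing instances with $0/1$ coefficients, arbitrarily large $K$ and width $b\ge cb^*$ that have a fractional solution but no $(\delta,\epsilon)$-solution.*

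The obstacle is not specific to linear programming.

**Theorem 1.2** *Fix $0<\delta\le1/24$ and $\epsilon\ge0$. Among packing instances with $0/1$ coefficients and width $b\ge cb^*$, it is NP-hard to distinguish those with an exact solution from those with no $(\delta,\epsilon)$-solution.*

Both lower bounds are tight.

**Theorem 1.3** *There is a randomized procedure that, given a rational fractional matching $x$ and a rational $\delta\in(0,1]$, outputs a matching $M$ with $\Pr[e\in M]\le x_e$ and $\mathbf E|M|\ge\sum_ex_e-\delta n$. For all $w\in[0,1]^E$, $\mu\ge wx$ and $\epsilon>0$,*

$$\Pr[wM\ge(1+\epsilon)\mu]\le\exp\bigl(-c\mu I(\delta,\epsilon)\bigr). \tag{3}$$

*Its expected running time is polynomial in the input size and $1/\delta$. Within such a time bound, one can find a $(\delta,\epsilon)$-solution, for any $\epsilon\ge 0$, of any packing instance that has a fractional solution and width $b\ge Cb^*$.*

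The threshold has the following regimes.

| Range of $\epsilon$ | Order of $b^*/\ln K$ |
|---|---|
| $0\le\epsilon\le\delta$ | $1/\delta^3$ |
| $\delta\le\epsilon\le2$ | $1/(\delta\epsilon^2)$ |
| $\epsilon\ge2$ and $\epsilon\ln\epsilon\le1/\delta$ | $1/(\delta\epsilon^2\ln\epsilon)$ |
| $\epsilon\ln\epsilon\ge1/\delta$ | $1/(\epsilon\ln(1+\delta\epsilon\ln\epsilon))$ |

**Remarks:** (i) Let $b=1$, $K=\mathrm{poly}(n)$ and $\delta=n^{-\nu}$ for a fixed $\nu\in(0,1)$. Theorem 1.3 keeps every $a_kM$ within $O(1/\sqrt\delta)$. The earlier tail bounds give nothing below order $1/\delta$.

(ii) For $\delta\le1/48$ and $\epsilon\ge\delta$, the exponent in (3) is optimal up to the constant. Take the instance of Theorem 1.1 for $(2\delta,\epsilon)$. A random matching with $\mathbf E|M|\ge(1-\delta)n$ has at least $(1-2\delta)n$ edges with probability at least $1/2$. So for some $k$ we have $a_kM>(1+\epsilon)b$ with probability at least $1/(2K)=\exp(-O(bI(\delta,\epsilon)))$.

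### 1.3 Constraints of Arbitrary Sign

Now consider at most $n^A$ constraints $a_jx\ge b_j$ with coefficients in $[-1,1]$, where $A\ge3$ is a fixed integer. The *error* of a matching $M$ is $\max_j(b_j-a_jM)$.

**Theorem 1.4** *(a) Let $k=k(n)$ be a polynomial-time computable integer with $n^{\nu}\le k\le cn$ for large $n$, where $\nu>0$ is fixed. It is NP-hard to distinguish instances with an exact solution from those in which every matching with at least $n-k$ edges has error at least*

$$c\,n\sqrt{A\ln n/k}.$$

*This holds for instances in which all $b_j=0$ and a fractional solution exists.*

*(b) Let $G=K_{n,n}$ and $\Delta=n^{2/3}(A\ln n)^{1/3}$. Given a fractional solution, a perfect matching with error at most $C\Delta$ can be found in expected polynomial time. It is NP-hard to distinguish instances with an exact solution from those in which every perfect matching has error at least $c\Delta$.*

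The instances in (a) have fractional solutions, so they bound every rounding procedure unconditionally. In particular, error $\tilde O(\sqrt n)$ forces the loss of $n/\mathrm{polylog}(n)$ edges. The $o(n)$ in Theorem 1.3 of [AFK02] cannot be replaced by $n^{1-\Omega(1)}$.

## 2 The Examples

**Notation:** The function $I$ increases in both arguments. By concavity of the logarithm, for $t\ge1$,

$$I(t\delta,\epsilon)\le t\,I(\delta,\epsilon),\qquad I(\delta,t\epsilon)\le t^3I(\delta,\epsilon). \tag{4}$$

In this section $0<\delta\le1/24$, and all hidden constants are absolute.

Each example consists of many copies of one small graph.

**Definition 1** *Let $H$ be a bipartite graph with $h$ vertices on each side and at least one perfect matching. Let $x_H$ be the average of its perfect matchings. A* $(\delta,\epsilon)$-gadget *consists of $H$, a number $\beta>0$, and a list of $J\ge2$ matchings $t_1,\dots,t_J$ of $H$, called* tests. *We require that $t_jx_H=\beta$ for all $j$, and that every matching $M$ of $H$ with $h-d$ edges satisfies*

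$$\max_j t_jM\ \ge\ \beta\Bigl(1+4\epsilon-\frac{\epsilon d}{\delta h}\Bigr). \tag{5}$$

*The* cost *of the gadget is $(\ln J)/\beta$.*

### 2.1 Small violations

**Lemma 2.1** *For $2\delta\le\epsilon\le1/7$ there is a $(\delta,\epsilon)$-gadget of cost $O(I(\delta,\epsilon))$.*

*Proof.* Let $p=\lfloor1/(48\epsilon^2)\rfloor\ge1$ and $\ell=\lfloor1/(12\delta)\rfloor\ge2$. Then $4\epsilon\le1/\sqrt{3p}\le6\epsilon$.

Let $H$ be a $p\times p$ array of disjoint cycles of length $2\ell$, so $h=p^2\ell$. Label the two perfect matchings of each cycle $+1$ and $-1$. For $\sigma,\tau\in\{\pm1\}^p$, the test $t_{\sigma\tau}$ takes the matching labelled $\sigma_i\tau_j$ in cycle $(i,j)$. Thus $J=4^p$ and $\beta=h/2$.

Given $M$, let $v_{ij}$ be the sum of the labels of its edges in cycle $(i,j)$. Then

$$t_{\sigma\tau}M=\tfrac12\Bigl(h-d+\sum_{i,j}\sigma_i\tau_jv_{ij}\Bigr).$$

All but at most $d$ cycles are perfectly matched, so $\sum|v_{ij}|\ge h-\ell d$. By Lemma 7.1, some test has value at least

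$$\beta\Bigl(1+\frac1{\sqrt{3p}}-\frac dh\Bigl(1+\frac{\ell}{\sqrt{3p}}\Bigr)\Bigr).$$

Both $1$ and $\ell/\sqrt{3p}$ are at most $\epsilon/(2\delta)$, which gives (5). The cost is $2\ln4/(p\ell)=O(\delta\epsilon^2)=O(I(\delta,\epsilon))$. ∎

### 2.2 Large violations

**Lemma 2.2** *For $\epsilon\ge1$ there is a $(\delta,\epsilon)$-gadget of cost $O(I(\delta,\epsilon))$.*

*Proof.* Put $R=\lceil1+4\epsilon\rceil$ and $N=1/(15\delta)$. Then $5\le R\le6\epsilon$, and

$$I(\delta,\epsilon)=\Theta\Bigl(R\ln\Bigl(1+\frac{R\ln R}{N}\Bigr)\Bigr). \tag{6}$$

For integers $\ell\ge1$ and $W\ge D\ge1$, form an acyclic network with layers $0,\dots,\ell$, each a copy of $\mathbb Z_W$. Node $u$ of one layer has arcs to nodes $u,u+1,\dots,u+D-1$ of the next. A source has arcs to all of layer $0$, and all of layer $\ell$ has arcs to a sink.

The graph $H$ has a left copy of every node except the sink, and a right copy of every node except the source. Each arc gives an edge from the left copy of its tail to the right copy of its head. The two copies of each node in a layer are also joined. Then $h=W(\ell+1)+1\le3W\ell$. Since the network is acyclic, the perfect matchings of $H$ correspond exactly to the $WD^\ell$ paths from source to sink.

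Each path gives a test, consisting of its $\ell$ arcs between layers. A random path uses any given such arc with probability $1/(WD)$, so $\beta=\ell/(WD)$.

We claim that this is a gadget whenever

$$WD\ge R\qquad\text{and}\qquad W\ell\le N.$$

If $d=0$, then $M$ contains a test, whose value is $\ell\ge R\beta$. If $d\ge1$, the right side of (5) is at most zero, because $\delta h\le1/5$ and $\epsilon\ge1$. The cost is

$$WD\Bigl(\frac{\ln W}{\ell}+\ln D\Bigr). \tag{7}$$

*Case 1: $R\ln R\le N$.* Take $W=R$, $D=1$ and $\ell=\lfloor N/R\rfloor$. The cost is at most $2R^2\ln R/N$, which is $O(I)$ by (6).

In the other cases $R\ln R>N$. Put $\ell=\lceil\ln R\rceil$ and $W=\lfloor N/\ell\rfloor<R$.

*Case 2: $W^2\ge R$.* Take $D=\lceil R/W\rceil\le W$. Then $WD\le2R$ and $D\le 2R/W\le8R\ln R/N$. By (7), the cost is at most $2R(1+\ln(8R\ln R/N))=O(I)$.

*Case 3: $W^2<R$.* Now $N<\ell(\sqrt R+1)\le4\sqrt R\ln R$, so (6) gives $I=\Omega(R\ln R)$. We use $H=K_{R,R}$ instead, with all $R!$ perfect matchings as tests and $\beta=1$. Every matching extends to a test, so the left side of (5) is $R-d$. Since $\epsilon/(\delta R)\ge1$, inequality (5) holds. The cost is at most $R\ln R$. ∎

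### 2.3 Combining the copies

**Lemma 2.3** *For every $\epsilon\ge0$ there are a positive $\epsilon'\ge\epsilon$ and a $(\delta,\epsilon')$-gadget of cost $O(I(\delta,\epsilon+\delta))$.*

*Proof.* Take $\epsilon'=\max\{\epsilon,2\delta\}$ if $\epsilon\le1/7$, and $\epsilon'=\max\{\epsilon,1\}$ otherwise. Then $\epsilon'\le7(\epsilon+\delta)$. Apply Lemma 2.1 or Lemma 2.2, together with (4). ∎

*Proof of Theorem 1.1.* Take $g$ disjoint copies of this gadget and set $b=g\beta$. For every choice of one test in each copy, require that the sum of the chosen tests have value at most $b$. Then $K=J^g$, so $b=\beta\ln K/\ln J\ge cb^*$.

Placing $x_H$ on every copy gives a fractional solution. Now let $M$ miss at most $\delta n=\delta gh$ edges. Choose the best test in each copy and add up (5). The resulting constraint has value at least $(1+3\epsilon')b>(1+\epsilon)b$. ∎

## 3 Hardness When an Exact Solution Exists

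In this section we prove Theorem 1.2. We encode a Label Cover instance in copies of the gadget, and keep only those constraints that every honest encoding satisfies.

A Label Cover instance is a bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. A labelling *satisfies* $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following theorem [ALM+98, Fei98, Raz98]. For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can. This holds for biregular graphs whose degrees and alphabets depend only on $\eta$.

Fix the gadget of Lemma 2.3, and a rational $\zeta>0$ with $(1+\epsilon')(1+\zeta)<1+2\epsilon'$. Put $\omega=\zeta\beta/(2h)$ and choose $\eta<\omega^3/2$.

**The instance.** Let $F$ be the set of all maps from $\Sigma'$ to the perfect matchings of $H$, and let $\rho=\lceil\log_2|U|\rceil$. The graph $G$ has a copy of $H$ for each $(v,f,i)\in V\times F\times[\rho]$.

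The *view* of $u\in U$ consists of the copies $(v,f,i)$ with $v$ adjacent to $u$. All views have the same size $g$, where $\rho\le g=O(\log|U|)$. A label $\sigma\in\Sigma$ defines an *honest matching* of this view, which uses $f(\pi_{uv}(\sigma))$ in copy $(v,f,i)$.

Set $b=(1+\zeta)g\beta$. A *candidate* at $u$ is a sum $a$ of tests, one from each copy in the view of $u$. We include the constraint $ax\le b$ if all honest matchings of that view satisfy it.

There are at most $|U|J^g\le J^{2g}$ constraints. Hence the reduction takes polynomial time, and $b\ge\beta\ln K/(2\ln J)\ge cb^*$.

Suppose a labelling satisfies all edges, and gives $v$ the label $\tau_v$. Use $f(\tau_v)$ in copy $(v,f,i)$. This perfect matching is honest on every view, so it is an exact solution. Since $\epsilon'\ge\epsilon$, the next lemma completes the proof.

**Lemma 3.1** *If there is a $(\delta,\epsilon')$-solution $M$, then some labelling satisfies at least a fraction $\omega^3/2$ of the edges.*

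*Proof.* In each copy choose a test $t_{v,f,i}$ of maximum value on $M$. For $\tau\in\Sigma'$ define

$$B_v(\tau)=\mathbf E_{f,i}\bigl[t_{v,f,i}\cdot(f(\tau)-x_H)\bigr],\qquad L_v=\{\tau:B_v(\tau)\ge\omega h\}.$$

Consider the vector-valued functions $(f,i)\mapsto f(\tau)-x_H$, with inner product $\mathbf E_{f,i}$ of the dot product. For distinct $\tau$ they are independent and have mean zero, so they are orthogonal. Each has squared norm at most $h$, and so does $(f,i)\mapsto t_{v,f,i}$. Bessel's inequality gives $\sum_\tau B_v(\tau)^2\le h^2$. Hence $B_v(\tau)\le h$ and $|L_v|\le\omega^{-2}$.

On average, $M$ misses at most $\delta h$ edges per copy. Every copy lies in the same number of views. So for at least half of the vertices $u$, the average within the view of $u$ is at most $2\delta h$.

Fix such a $u$. By (5), the candidate formed from the chosen tests has value at least $(1+2\epsilon')g\beta>(1+\epsilon')b$ on $M$. It was therefore not included, which means that the honest matching of some label $\sigma_u$ violates it. Dividing by $g$ and subtracting $\beta$, we get

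$$\mathbf E_{v\sim u}\,B_v(\pi_{uv}(\sigma_u))>\zeta\beta=2\omega h.$$

Thus $\pi_{uv}(\sigma_u)\in L_v$ for at least a fraction $\omega$ of the neighbours $v$.

Give each such $u$ the label $\sigma_u$, and give each $v$ with $L_v\neq\emptyset$ a random label from $L_v$. The expected fraction of satisfied edges is at least $\frac12\cdot\omega\cdot\omega^2$. ∎

## 4 A Rounding Procedure That Meets the Lower Bound

We now prove Theorem 1.3. The procedure has two phases. The first reduces the support to $3n$ edges. The second lets each remaining edge lose the same *absolute* amount in expectation, so that light edges can be cut far more often than heavy ones. Both phases use random steps of the kind introduced in [BG17, Ban19], supplied here by Lemma 7.2.

Put $\gamma=\delta/4$ and $s=\gamma/(2n^3)$. We maintain a fractional matching $y$, initially $x$. An edge is *live* if $y_e>0$, and degrees refer to live edges. To *drop* an edge is to set $y_e=0$ permanently. At all times, a live edge with $y_e<\gamma/n$ is dropped at once.

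### 4.1 The thinning phase

> **THINNING**
>
> **Given:** The fractional matching $y=x$.
>
> **Procedure:** While there are $m>3n$ live edges, make the following *move*. Apply Lemma 7.2 to the space of vectors on the live edges that sum to zero at every vertex. Add $s\xi$ to $y$, where $\xi$ is the resulting random vector.

The lemma applies because the dimension is at least $m-2n\ge m/3$. Let $z$ be the value of $y$ when this phase ends.

### 4.2 The cutting phase

A *thread* is a path of live edges whose inner vertices have degree 2. Call two live edges *linked* if they share a vertex of degree 2. A *chain* is a class of the equivalence relation that this generates, other than an isolated edge.

A chain is either a thread, or a cycle with at most one vertex of degree other than 2. Since $G$ is bipartite, its edges can be given alternating signs.

> **CUTTING**
>
> **Given:** The fractional matching $y=z$.
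>
> **Procedure:** Drop all edges with $z_e<\gamma$. Give every other edge the fixed *length* $\lambda_e=\gamma/z_e\le1$. Repeat the following until the live edges are pairwise disjoint.
>
> (a) *Cut.* If some thread has length at least 7, divide it into consecutive parts $P_1,P_2,P_3$. Here $P_1$ is the shortest prefix of length at least 2, and $P_2$ is the shortest following segment of length at least 1. Drop an edge of $P_2$ with smallest $y_e$.
>
> (b) *Move.* Otherwise introduce one variable for each chain, to be added to its edges with alternating signs. Apply Lemma 7.2 to the space of values that preserve the sum at every vertex of degree at least 3. Change $y$ according to $s\xi$.
>
> Finally, put each live edge in $M$ independently with probability $y_e$.

In a cut, $P_1$ has length less than 3 and $P_2$ has length less than 2. So $P_3$ has length at least 2.

In a move, every chain has length less than 8. Each chain has at most two edge ends at vertices of degree at least 3. With $m$ chains there are therefore at most $2m/3$ such vertices, and Lemma 7.2 applies.

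In both phases $y$ remains a fractional matching. Indeed, a move changes a live edge by less than its weight, and it preserves the sum at every vertex of degree at least 2. Every edge that moves has such an endpoint, so its weight stays at most 1.

**Lemma 4.1** *The expected running time is polynomial in the input size and $1/\delta$.*

*Proof.* The quantity $\sum y_e^2$ lies in $[0,n]$. Each move increases it by at least $s^2/n^2$ in expectation, and all drops together decrease it by at most $n^2$. So the expected number of moves is at most $2n^4/s^2$. The distribution of a step depends only on the phase and the live graph, which changes at most $n^2$ times. Hence all numbers have polynomial length. ∎

In particular the process stops with probability 1, and we may apply optional stopping to bounded supermartingales.

**Lemma 4.2** *We have $\Pr[e\in M]\le x_e$ and $\mathbf E|M|\ge\sum_ex_e-\delta n$.*

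*Proof.* Moves and the final coin flips preserve each coordinate in expectation, and drops only decrease it. This proves the first claim. For the second, we bound the expected weight that is dropped.

Drops below the threshold $\gamma/n$ remove at most $\gamma n$ in total. We charge all other drops to the at most $3n$ live edges of $z$. An edge with $z_e<\gamma$ pays for itself. A cut removes weight

$$\min_{e\in P_2}y_e\le\sum_{e\in P_2}\lambda_ey_e,$$

and we charge $\lambda_ey_e$ to each $e\in P_2$.

No edge is charged twice. After a cut, each surviving edge of $P_2$ lies on a thread of length less than 2 that ends in a vertex of degree 1. Further drops preserve this property as long as the edge is live. But a thread that leads from the middle part of a later cut to a vertex of degree 1 contains all of that cut's $P_1$ or $P_3$, and so has length at least 2.

Given $z$, the weight $y_e$ is a nonnegative supermartingale. The expected charge to $e$ is therefore at most $\lambda_ez_e=\gamma$. The total expected loss is at most $\gamma n+3\gamma n=\delta n$. ∎

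### 4.3 The upper tail

Put $\kappa_e=1/100$ during thinning and $\kappa_e=\lambda_e/800$ during cutting. During thinning, regard every live edge as a chain by itself. Then at every move, the $\kappa_e$ sum to at most $1/100$ on each chain.

**Lemma 4.3** *Let the numbers $u_e\ge0$ be fixed at the start of a phase. Throughout that phase, including the final coin flips,*

$$\Psi(y)=\prod_e(1+u_ey_e)^{\kappa_e}$$

*is a supermartingale. In the cutting phase the product is over the edges with $z_e\ge\gamma$.*

*Proof.* Drops do not increase $\Psi$. The coin flips do not increase its expectation, by independence and concavity.

Consider a move that changes $y_e$ by $d_e$. Let

$$r_e=\frac{u_ed_e}{1+u_ey_e},\qquad X=\sum_e\kappa_er_e,\qquad Y=\sum_e\kappa_er_e^2.$$

For live edges $|r_e|\le s/y_e\le1/(2n^2)$, so $|X|$ and $Y$ are at most $1/200$. We use $\ln(1+r)\le r-r^2/3$ for $|r|\le1/2$, and $e^t\le1+t+t^2$ for $|t|\le1$. The move multiplies $\Psi$ by at most

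$$e^{X-Y/3}\le1+X+2X^2-Y/4.$$

Now $X$ is a linear function of $\xi$, so $\mathbf EX=0$. Lemma 7.2 and the Cauchy–Schwarz inequality give

$$\mathbf EX^2\le9\sum_{\text{chains }P}\mathbf E\Bigl(\sum_{e\in P}\kappa_er_e\Bigr)^2\le\frac9{100}\,\mathbf EY.$$

The expected multiplier is thus at most 1. ∎

Let $\alpha=\gamma/800$, and define the increasing functions

$$q(t)=\frac t{\ln(1+t)},\qquad\Gamma(\theta)=\frac{e^{100\theta}-1}{100\theta}\;q(\theta/\alpha), \tag{8}$$

with $q(0)=\Gamma(0)=1$.

**Lemma 4.4** *For any numbers $\theta_e\ge0$,*

$$\mathbf E\exp\Bigl(\sum_e\theta_eM_e\Bigr)\le\exp\Bigl(\sum_ex_e\theta_e\Gamma(\theta_e)\Bigr).$$

*Proof.* Condition on $z$. In the cutting phase $\kappa_e=\alpha/z_e$. Take $u_e=e^{\theta_e/\kappa_e}-1$, so that the final value of $\Psi$ is $\exp(\sum\theta_eM_e)$. By Lemma 4.3, its conditional expectation is at most $\exp(\sum f_e)$. Here $f_e=0$ if $z_e<\gamma$, and otherwise

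$$f_e=\kappa_e\ln(1+u_ez_e)\le\min\bigl\{\theta_e,\ \alpha(e^{\theta_ez_e/\alpha}-1)\bigr\}.$$

Write $q_e=q(\theta_e/\alpha)$. The second term in the minimum is convex in $z_e$, vanishes at $0$, and equals $\theta_e$ at $z_e=1/q_e$. Therefore $f_e\le\theta_e\min\{1,q_ez_e\}$. By convexity of the exponential,

$$e^{100f_e}\le1+u'_ez_e,\qquad\text{where }u'_e=(e^{100\theta_e}-1)\,q_e.$$

The $u'_e$ do not depend on $z$, so we can apply Lemma 4.3 to the thinning phase:

$$\mathbf E\exp\Bigl(\sum_ef_e\Bigr)\le\mathbf E\prod_e(1+u'_ez_e)^{1/100}\le\prod_e(1+u'_ex_e)^{1/100}\le\exp\Bigl(\sum_e\frac{u'_ex_e}{100}\Bigr).$$

Since $u'_e/100=\theta_e\Gamma(\theta_e)$, this is the claimed bound. ∎

*Proof of Theorem 1.3.* Let

$$\theta=\frac1{201}\ln\Bigl(1+\frac{\alpha\epsilon}4\ln(2+\epsilon)\Bigr). \tag{9}$$

By Lemma 7.3, $\Gamma(\theta)\le1+\epsilon/2$. Lemma 4.4 with $\theta_e=\theta w_e$ gives $\mathbf Ee^{\theta wM}\le e^{\theta\mu(1+\epsilon/2)}$. By Markov's inequality, the probability in (3) is at most $e^{-\mu\theta\epsilon/2}$. Since $\alpha=\delta/3200$, inequality (4) shows that $\theta\epsilon=\Omega(I(\delta,\epsilon))$. This proves (3).

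For the last statement, compute a fractional solution $x$ and round $(1-\delta/2)x$ with parameter $\delta/4$. Then $\mathbf E(n-|M|)\le3\delta n/4$, so $|M|\ge(1-\delta)n$ with probability at least $1/4$.

With $\mu=(1-\delta/2)b$ we have $(1+\epsilon)b\ge(1+\epsilon+\delta/2)\mu$. By (3) and (4), each $a_kM$ exceeds $(1+\epsilon)b$ with probability at most $\exp(-\Omega(bI(\delta,\epsilon+\delta)))$. This is at most $1/(8K)$ when $b\ge Cb^*$. So one run succeeds with probability at least $1/8$, and we repeat until one does. ∎

## 5 Constraints of Arbitrary Sign

*Proof of Theorem 1.4(a).* We reduce from 3SAT in which each clause has three distinct variables and each variable occurs in five clauses. For some absolute $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses [Fei98].

Given a formula with $m_0$ clauses, choose a large $n=\mathrm{poly}(m_0)$ with $k\ge m_0$. Take disjoint copies of the formula, so that the number $m$ of clauses satisfies $10k/\eta\le m\le11k/\eta$. Let $\ell=\lfloor n/(4m)\rfloor$, which is at least 2 when $c$ is small.

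The graph $G$ has one cycle of length $2\ell$ for each variable and three for each clause. It is padded with isolated edges to $n$ vertices on each side. Label the two perfect matchings of each cycle $Z$ by $\pm1$. Let $v_Z(x)$ be the signed sum of $x$ over $Z$, and let $x(Z)$ be the plain sum.

For a clause with variable cycles $X_1,X_2,X_3$ and clause cycles $Y_1,Y_2,Y_3$, define

$$L(x)=\pm v_{X_1}(x)\pm v_{X_2}(x)\pm v_{X_3}(x)-v_{Y_1}(x)-v_{Y_2}(x)-x(Y_3),$$

where the signs are those of the literals. Suppose that all six cycles are perfectly matched, and read $v_X=\ell$ as "true". If the clause is satisfied, the first three terms sum to $-\ell$, $\ell$ or $3\ell$, and $Y_1,Y_2$ can be matched so that $L=0$. If it is violated, then $L\le-2\ell$ however they are matched.

Arrange the forms $L$ in an array $(L_{ij})$ with $r=\lfloor(A/4)\log_2n\rfloor$ rows and $p=\lceil m/r\rceil$ columns, padded with zeros. Let $\mathcal T$ be an explicit 4-wise independent family of $O(p^2)$ vectors in $\{\pm1\}^p$ [ABI86]. The constraints are

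$$\frac15\sum_{i,j}\sigma_i\tau_jL_{ij}(x)\ge0\qquad\text{for all }\sigma\in\{\pm1\}^r,\ \tau\in\mathcal T.$$

Their coefficients lie in $[-1,1]$, and their number is $O(n^{2+A/4})<n^A$.

There is always a fractional solution: set $v_{Y_1}=-\ell$ for every clause, and set all other $v_Z=0$. If the formula is satisfiable, there is an exact solution.

Suppose instead that every assignment violates $\eta m$ clauses, and let $|M|\ge n-k$. At most $k$ cycles are not perfectly matched, and they affect at most $5k\le\eta m/2$ clauses. So at least $\eta m/2$ clauses have $|L(M)|\ge2\ell$, and

$$\sum_{i,j}|L_{ij}(M)|\ge\eta m\ell\ge\eta n/8.$$

Apply Lemma 7.1 to the matrix $(-L_{ij}(M))$. The error of $M$ is at least $\eta n/(40\sqrt{3p})=\Omega(n\sqrt{A\ln n/k})$. ∎

*Proof of Theorem 1.4(b).* Take an integer $k$ within a factor 2 of $\Delta$.

For the hardness, extend the instance of (a) to $K_{n,n}$ with zero coefficients, and add the constraint $-\sum_{e\notin E}x_e\ge0$. A perfect matching either violates this constraint by more than $k$, or contains at least $n-k$ edges of the original graph. In both cases its error is $\Omega(\Delta)$.

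For the algorithm, let $t=C_1k$ for a large constant $C_1$. We may assume $t\le n$, since no perfect matching has error above $2n$. Round $x$ by Theorem 1.3 with $\delta=k/n$.

Put $w_j=(\mathbf 1-a_j)/2$, which has entries in $[0,1]$. If $w_jx=0$ then $w_jM=0$. Otherwise apply (3) with $\mu=w_jx\le n$ and $\epsilon=t/\mu\ge t/n$:

$$\Pr[w_jM\ge w_jx+t]\le\exp(-\Omega(\delta t^2/n))\le\tfrac14n^{-A}.$$

Also $|M|\ge n-2k$ with probability at least $1/2$. So with probability at least $1/4$ we have both this bound and, for all $j$,

$$a_jM=|M|-2w_jM\ge a_jx-2k-2t.$$

Completing $M$ to a perfect matching adds at most $2k$ to the error. ∎

## 6 Conclusion

For packing constraints, the limits of rounding and of efficient computation agree up to a constant factor in the width, and both are given by (2). For signed constraints on $K_{n,n}$, the two limits agree at error $n^{2/3}\log^{1/3}n$.

Our procedure bounds the total loss rather than the loss on each edge. We do not know whether (3) can be achieved with marginals exactly $(1-\delta)x$. We also do not know whether it holds for general graphs or for matroid intersection. The lower bounds apply to both, since they contain bipartite matching as a special case.

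## 7 Auxiliary Lemmas

The first lemma is the standard bound for the Gale–Berlekamp switching game, proved by the fourth moment method [Ber97].

**Lemma 7.1** *Let $(v_{ij})$ be a real matrix with $p$ columns, and let $\mathcal T$ be a 4-wise independent family of unbiased sign vectors of length $p$. There are signs $\sigma_i$ and a vector $\tau\in\mathcal T$ with*

$$\sum_{i,j}\sigma_i\tau_jv_{ij}\ge\frac1{\sqrt{3p}}\sum_{i,j}|v_{ij}|.$$

*Proof.* For a random $\tau\in\mathcal T$, the sum $Z_i=\sum_j\tau_jv_{ij}$ satisfies $\mathbf EZ_i^4\le3(\mathbf EZ_i^2)^2$. By Hölder's inequality,

$$\mathbf E|Z_i|\ge(\mathbf EZ_i^2/3)^{1/2}\ge\sum_j|v_{ij}|\big/\sqrt{3p}.$$

Choose $\tau$ to maximize $\sum|Z_i|$, and let $\sigma_i$ be the sign of $Z_i$. ∎

The next lemma is a version of a theorem of Bansal and Garg [BG17]. To keep the arithmetic exact, we prove it by a rescaling argument in the spirit of Forster [For02].

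**Lemma 7.2** *Let $S\subseteq\mathbb R^m$ be a rational subspace of dimension at least $m/3>0$. In polynomial time one can list rational vectors of $S$ such that a uniformly random member $\xi$ of the list satisfies $\mathbf E\xi=0$, $\|\xi\|_\infty\le1$, $\mathbf E\|\xi\|_2^2\ge1/m$, and*

$$\mathbf E(v\xi)^2\le9\sum_iv_i^2\,\mathbf E\xi_i^2\qquad\text{for all }v\in\mathbb R^m.$$

*Proof.* Let the columns of an integer matrix $B$ be a basis of $S$. Edmonds' matroid partition algorithm [Edm65] either covers the rows of $B$ by three bases of its row space, or finds a set $T$ of rows of rank less than $|T|/3$.

In the second case, restrict $S$ to the vectors that vanish on $T$ and delete those coordinates. The new dimension exceeds $(m-|T|)/3$, so it is positive and we may start again. We can therefore assume that the cover exists.

For a positive diagonal matrix $Q$, let $U=B(B^TQB)^{-1}B^T$. The matrix $Q^{1/2}UQ^{1/2}$ is an orthogonal projection. Hence $U\preceq Q^{-1}$ and $UQU=U$.

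Start with $Q$ equal to the identity. While some $i$ has $Q_{ii}U_{ii}<1/9$, multiply $Q_{ii}$ by 4. This multiplies $\det(B^TQB)$ by $1+3Q_{ii}U_{ii}<4/3$.

After $t$ steps, the product of the $Q_{ii}$ over one of the three bases is at least $4^{t/3}$. By the Cauchy–Binet formula, $\det(B^TQB)\ge4^{t/3}$. Since $4^{1/3}>4/3$, the loop ends after $O(\log\det(B^TB))$ steps.

At that point $U\preceq Q^{-1}\preceq9\,\mathrm{diag}(U)$. Scale the rational matrix $UQ^{1/2}$ so that its largest entry has absolute value 1, and list its columns and their negatives. The covariance of $\xi$ is a multiple of $UQU=U$, which gives the displayed inequality. The other properties follow from the symmetry and the scaling. ∎

**Lemma 7.3** *Let $0<\alpha\le1$ and $\epsilon>0$. With $\Gamma$ and $\theta$ as in (8) and (9), we have $\Gamma(\theta)\le1+\epsilon/2$.*

*Proof.* Let $\phi(t)=(e^t-1)/t$, so that $q(t)=\phi(\ln(1+t))$. For $t\ge0$ we have $\phi(t)\le e^t$, and $\phi(t)e^{-t/2}=\sinh(t/2)/(t/2)$ is increasing. Hence $\phi(t)\phi(t')\le\phi(t'+2t)$ for $t,t'\ge0$. It follows that

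$$\Gamma(\theta)\le q(T'),\qquad\text{where }T'=(1+\theta/\alpha)e^{200\theta}-1.$$

Let $T=\frac\epsilon4\ln(2+\epsilon)$. Since $\alpha\le1$,

$$\alpha T'\le(1+\theta)e^{200\theta}-1\le e^{201\theta}-1=\alpha T.$$

So it suffices to bound $q(T)$. If $T\le\epsilon$, then $q(T)\le1+T/2\le1+\epsilon/2$. If $T>\epsilon$, then $\epsilon>1$, so $\ln(2+\epsilon)\le2\ln(1+\epsilon)$ and $q(T)\le T/\ln(1+\epsilon)\le\epsilon/2$. ∎
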